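# Separable cuts for quadratic value functions: Cantor sets and a sharp quadratic gap

Claude

*Autonomous unpublished manuscript*

We study how many cuts Variable Decomposition needs when its dual solutions are additively separable and the subprogram has a quadratic value function on a $d$-dimensional box. For every square $d\ge 4$ we construct a strictly concave value function with the following properties. Every semialgebraic family of separable cuts, and every family with equicontinuous second derivatives, needs at least of order $\varepsilon^{-(d-\sqrt d)/2}$ cuts to certify accuracy $\varepsilon$ on a worst-case master set. An explicit $d$-parameter family of separable cuts with Lipschitz gradients, built from a Cantor set, needs only $O(\varepsilon^{-\sqrt d})$ iterations on every compact master set, provided that the master programs are solved exactly. We also prove that this improvement is asymptotically the largest possible. For any quadratic value function, if $O(\varepsilon^{-s/2})$ arbitrary separable cuts approximate it uniformly within $\varepsilon$, then so do $O(\varepsilon^{-(s+7)^2/8})$ separable quadratic cuts. The leading term $s^2/8$ cannot be improved.

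*AMS Subject Classification:* 90C26, 90C20, 49M27.

*Key words:* Additively separable duality, Benders decomposition, Cantor sets, finite parametrization, lower bounds.

## 1. Introduction

Flippo and Rinnooy Kan (1993) extended the method of Benders (1962) to general mathematical programs, using the price functions of Tind and Wolsey (1981) in place of multipliers. Two devices make their dual solutions manageable. The first is *additive separability*: one function of one variable per constraint suffices for strong duality (their Theorem 2.1). The second is *finite parametrization*, on which their Theorems 3.5 and 4.4 rest. Their convergence results give no rates. In this paper we ask how fast their Variable Decomposition Procedure can be made within these two restrictions.

The question concerns many cuts in current use. Affine cuts, the $\ell_1$ augmented Lagrangean cuts of Ahmed et al. (2022) and the ReLU cuts of Deng and Xie (2024) are all separable. So are cuts that are linear in the binary digits of the linking variables (Zou et al., 2019). Existing lower bounds, such as those of Gaubert et al. (2011) and Zhang and Sun (2022), concern cuts of a prescribed shape. They leave open what can be gained by choosing the univariate functions freely.

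We answer this question for quadratic value functions on a box. One might expect quadratic cuts to be optimal there, but they can be far from it. In one of our examples, with 100 linking variables, every semialgebraic family of separable cuts needs at least of order $\varepsilon^{-45}$ cuts in the worst case. An augmented Lagrangean whose penalty vanishes on a Cantor set needs $O(\varepsilon^{-10})$.

Section 2 introduces an exponent that measures the number of cuts, and a class of *tame* cut families that includes the semialgebraic ones. Section 3 contains the example. Section 4 bounds the possible gain for every quadratic value function. In Section 5 the two results are shown to match: if arbitrary separable cuts have exponent at most $s$, the best tame exponent can be as large as $s^2/4+O(s)$, and no larger. Throughout, we count cuts and iterations, not the work spent on the master programs. Earlier work is discussed further alongside the results to which it relates.

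## 2. Separable duality and the number of cuts

Let $Q=[0,1]^d$, let $A$ be a symmetric $d\times d$ matrix, and put $v(x)=-x^{\top}Ax$. For a non-empty compact *master set* $X\subseteq\mathbb R\times Q$, consider

$$
\mathrm P:\qquad \max\ x_0-y^\top Ay\quad\text{s.t.}\quad y-x=0,\quad (x_0,x)\in X,\quad y\in Q. \tag{1}
$$

The variable $x_0$ carries the part of the objective that is known to the master. Our bounds depend on the subprogram only through its value function $x_0+v(x)$. If $A$ is positive definite, the subprogram is a convex quadratic program.

As in Flippo and Rinnooy Kan (1993, Section 3), the subprogram is formed by adding the constraints $(x_0,x)=(\bar x_0,\bar x)$ and replacing $X$ by a superset, for which we take $\mathbb R\times Q$. An additively separable dual solution then yields a value cut

$$
\theta\le g_0(x_0)+\sum_{i=1}^d g_i(x_i),
$$

whose right-hand side majorizes $x_0+v(x)$ on $\mathbb R\times Q$. Replacing $g_0(x_0)$ by $x_0+\inf_\tau(g_0(\tau)-\tau)$ preserves validity and does not weaken the cut. It therefore suffices to consider cuts $\theta\le x_0+g(x)$ with

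$$
g(x)=\sum_{i=1}^d g_i(x_i)\ge v(x)\quad\forall x\in Q,\qquad g_i:[0,1]\to\mathbb R\cup\{+\infty\}. \tag{2}
$$

From now on a *cut* is a function satisfying (2), and the $g_i$ are its *components*. Every cut comes from a separable dual solution: price the constraints $y_i-x_i=0$ by a sufficiently large multiple of the absolute value.

In iteration $k$, the procedure maximizes $\theta$ over $(x_0,x)\in X$ subject to the cuts collected so far. It evaluates $x_0^k+v(x^k)$ at the solution found, and adds a cut. The master programs supply the upper bound $\mathrm{UB}$, and the evaluations supply the lower bound $\mathrm{LB}$.

The *contact set* of a cut is

$$
S(g,\varepsilon)=\{x\in Q\mid g(x)-v(x)\le\varepsilon\}.
$$

For a family $\mathcal G$ of cuts, let $N(\mathcal G,\varepsilon)$ be the least number of its members whose contact sets cover $Q$, with value $+\infty$ if there is no finite cover. The *exponent* of $\mathcal G$ is

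$$
e(\mathcal G)=\limsup_{\varepsilon\downarrow0}\frac{2\log N(\mathcal G,\varepsilon)}{\log(1/\varepsilon)}.
$$

With this normalization, affine cuts have exponent $d$ when $A$ is positive definite. We write $\mathcal S$ for the family of all cuts, and $\mathcal P_p$ for those whose components are piecewise quadratic with at most $p$ pieces. Norms are Euclidean unless indicated otherwise, $0<\varepsilon\le1$, and constants may depend on $A$ but not on $\varepsilon$ or $X$.

A *rule* assigns to every $t\in Q$ a continuous cut $g^t$ with $g^t(t)=v(t)$, that is, an optimal dual solution. To *run* a rule is to start from one of its cuts, solve the master programs exactly, and add $g^{x^k}$ in iteration $k$.

**Lemma 2.1** (Cuts and iterations).

(a) *Let $X=\{(-v(x),x)\mid x\in Q\}$. If the procedure uses cuts from $\mathcal G$ and reaches $\mathrm{UB}-\mathrm{LB}\le\varepsilon$, then it has collected at least $N(\mathcal G,\varepsilon)$ cuts. This also holds if the programs are solved inexactly.*

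(b) *Consider a rule with cuts in $\mathcal G$. Suppose that $Q$ is partitioned into $n$ classes such that $g^t(x)-v(x)\le\varepsilon$ whenever $t$ and $x$ are in the same class. Then $N(\mathcal G,\varepsilon)\le n$, and for every master set a run reaches $\mathrm{UB}-\mathrm{LB}\le\varepsilon$ within $n+1$ iterations.*

**Proof.** (a) The optimal value is $0$, so $\mathrm{LB}\le0$ and $\mathrm{UB}\le\varepsilon$. Since cuts are retained, $\mathrm{UB}$ is at least the value of the current master program. That value is $\sup_{x\in Q}\min_g(g(x)-v(x))$, with the minimum taken over the collected cuts.

(b) One cut per class gives a cover. Among the first $n+1$ iterates, two lie in the same class, say $x^k$ and $x^l$ with $k<l$. In iteration $l$,

$$
\mathrm{UB}-\mathrm{LB}\le\theta^l-x_0^l-v(x^l)\le g^{x^k}(x^l)-v(x^l)\le\varepsilon.\qquad\square
$$

Let $\kappa<\kappa'$. We say that $\phi:[0,1]\to\mathbb R\cup\{+\infty\}$ has *$p$ pieces with respect to $(\kappa,\kappa')$* if $[0,1]$ can be divided into at most $p$ intervals, on the interior of each of which one of the following holds:

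- $\phi$ is finite and $\phi(\tau)-\kappa\tau^2$ is convex;
- $\phi$ is finite and $\phi(\tau)-\kappa'\tau^2$ is concave;
- $\phi$ is identically $+\infty$.

A family of cuts is *tame* if, for every $\kappa<\kappa'$, a single $p$ works for all components of all its members.

**Lemma 2.2** (Tame families). *A family with components $g_i(t,\cdot)$, $t\in T$, is tame in each of the following cases.*

(a) *$T$ is a possibly unbounded subset of a Euclidean space, and the functions $g_i(\cdot,\cdot)$ are semialgebraic or, more generally, definable in an o-minimal expansion of the real field.*

(b) *The components are twice differentiable, with equicontinuous second derivatives. In particular, this holds if $T$ is compact and $\partial^2g_i/\partial\tau^2$ is continuous on $T\times[0,1]$.*

**Proof.** (a) We use two standard facts (van den Dries, 1998, Chapters 3 and 7). A definable function of one variable is $C^2$ outside a finite set, and the fibres of a definable set have a uniformly bounded number of connected components.

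Consider the set of $(t,\tau)$ where $g_i=+\infty$, and the two sets where $g_i(t,\cdot)$ is $C^2$ near $\tau$ with second derivative $\ge2\kappa$ and $<2\kappa$, respectively. These three sets are definable. Their fibres over $t$ consist of boundedly many points and intervals, and cover all but finitely many points of $[0,1]$. This gives the required pieces.

(b) Use a common subdivision on whose intervals the second derivatives vary by less than $2(\kappa'-\kappa)$. On each interval, a second derivative is then either everywhere $\ge2\kappa$ or everywhere $\le2\kappa'$. $\square$

Thus affine, quadratic, ReLU and $\ell_1$ augmented Lagrangean cuts form tame families, even with unbounded coefficients. So do piecewise polynomial cuts of bounded degree with a bounded number of freely placed breakpoints.

## 3. Cantor cuts

Fix integers $2\le r<d$ and a number $0<\eta\le1$, and put

$$
s=\frac dr+r-1+\eta. \tag{3}
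$$

We shall construct a positive definite matrix $A$ for which one rule has exponent at most $s$, whereas every tame family has exponent at least $d-r$.

Up to a diagonal term, $A$ will be a quadratic form $q$ of rank $r$. If $q$ were positive semidefinite, quadratic cuts would touch $v$ along translates of its $(d-r)$-dimensional kernel. Our $q$ has one negative eigenvalue, and this is enough to defeat all tame cuts. Nevertheless, $q$ is non-negative on a product of Cantor sets that contains a large part of its kernel.

Let $V$ be the $r\times d$ Vandermonde matrix with entries $V_{ki}=i^{k-1}$ and rows $V_1,\dots,V_r$. Any $r$ of its columns are independent, and its row sums are at most $H=d^r$. Choose a multiple $m$ of $H$ so large that

$$
\frac{d\log(4H)}{r\log m}\le\eta, \tag{4}
$$

and define the integers

$$
n=m^{r-1}/H,\qquad b=4m^r,\qquad L=4m^{r-1}.
$$

Let $U$ be the matrix with rows $V_k-mV_{k+1}$ for $k=1,\dots,r-1$, and let $w^\top=V_r$. The rows of $U$ together with $w^\top$ arise from $V$ by invertible row operations. Hence they too form a matrix in which any $r$ columns are independent. Put

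$$
q(h)=2L^2|Uh|^2-(w^\top h)^2,\qquad \lambda=|w|^2+1,\qquad x^\top Ax=q(x)+\lambda|x|^2. \tag{5}
$$

The matrix $A$ is integral and positive definite. Finally, define the compact set

$$
C=\Big\{\sum_{j\ge1}a_jb^{-j}\ \Big|\ a_j\in\mathbb Z,\ |a_j|<n\Big\}.
$$

**Lemma 3.1.** *There is a constant $\Lambda>0$ such that*

$$
q(h)+\Lambda\sum_{i=1}^d\operatorname{dist}(h_i,C)^2\ge0\qquad\forall h\in\mathbb R^d. \tag{6}
$$

**Proof.** We first show that

$$
|w^\top\xi|\le L|U\xi|\qquad\forall\xi\in C^d. \tag{7}
$$

Write $\xi=\sum_jb^{-j}a^j$ with integer vectors $a^j$ satisfying $|a^j|_\infty<n$. The vectors $z^j=Va^j$ are integral, and $|z^j|_\infty<m^{r-1}$. If they all vanish, both sides of (7) are zero. Otherwise, let $j$ be the first index with $z^j\ne0$.

If $Ua^j=0$, then $z^j_k=mz^j_{k+1}$ for all $k<r$, so $z_1^j=m^{r-1}z_r^j$. The bound on $z^j$ then forces $z_r^j=0$ and hence $z^j=0$, a contradiction. Therefore $|Ua^j|_\infty\ge1$.

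For every $l$, the integer $|Ua^l|_\infty$ is less than $(m+1)m^{r-1}\le b/2$, and so is at most $(b-1)/2$. Consequently,

$$
|U\xi|\ge b^{-j}-\frac{b-1}2\sum_{l>j}b^{-l}=\frac{b^{-j}}2,
\qquad
|w^\top\xi|\le m^{r-1}\sum_{l\ge j}b^{-l}\le2m^{r-1}b^{-j}.
$$

This proves (7).

Now write $h=\xi+\zeta$, where $\xi$ is a point of $C^d$ nearest to $h$. By (7),

$$
|w^\top h|\le L|Uh|+(L\|U\|+|w|)\,|\zeta|.
$$

Squaring gives (6) with $\Lambda=2(L\|U\|+|w|)^2$. $\square$

We next smooth the penalty in (6). On each bounded component $(\tau_1,\tau_2)$ of $\mathbb R\setminus C$, let

$$
\psi(\tau)=\frac{4(\tau-\tau_1)^2(\tau_2-\tau)^2}{(\tau_2-\tau_1)^2},
$$

and elsewhere let $\psi(\tau)=\operatorname{dist}(\tau,C)^2$. Then

$$
\operatorname{dist}(\tau,C)^2\le\psi(\tau)\le4\operatorname{dist}(\tau,C)^2. \tag{8}
$$

In particular, $\psi'=0$ on $C$. On each component of $\mathbb R\setminus C$ we have $|\psi''|\le8$, and $\psi'$ tends to zero at the finite endpoints. Hence $\psi'$ is $8$-Lipschitz on $\mathbb R$.

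The *Cantor cut* at $t\in Q$ is

$$
g^t(x)=v(t)+\nabla v(t)^\top(x-t)+\sum_{i=1}^d\big[\Lambda\psi(x_i-t_i)-\lambda(x_i-t_i)^2\big]. \tag{9}
$$

This family does not depend on $\varepsilon$. It is finitely parametrized, being jointly continuous in $x$ and in the parameter $t\in Q$, and its gradients are uniformly Lipschitz.

**Theorem 3.1** (Convergence with Cantor cuts). *For the matrix (5), formula (9) defines a rule. For every master set, a run of this rule reaches $\mathrm{UB}-\mathrm{LB}\le\varepsilon$ in $O(\varepsilon^{-s/2})$ iterations. Moreover, $N(\mathcal S,\varepsilon)=O(\varepsilon^{-s/2})$.*

**Proof.** With $h=x-t$ we have

$$
g^t(x)-v(x)=q(h)+\Lambda\sum_i\psi(h_i). \tag{10}
$$

This is non-negative by (6) and (8), and it vanishes at $h=0$. So (9) is a rule.

To apply Lemma 2.1(b), fix for every $x\in Q$ an expansion

$$
x=\sum_{j\ge1}b^{-j}\big(n\alpha^j(x)+\beta^j(x)\big),
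$$

with $\alpha^j(x)\in\{0,\dots,b/n-1\}^d$ and $\beta^j(x)\in\{0,\dots,n-1\}^d$. This is the expansion in base $b$, with every digit divided by $n$ with remainder; note that $b/n=4mH$ is an integer.

Call the pair $(\alpha^j(x),V\beta^j(x))$ the $j$th *label* of $x$. The entries of $V\beta^j(x)$ lie in $\{0,\dots,m^{r-1}-1\}$. By (3) and (4), the number of possible $j$th labels is at most

$$
(4mH)^d\,m^{r(r-1)}\le m^{d+r\eta+r(r-1)}=m^{rs}\le b^s.
$$

The first $J$ labels therefore partition $Q$ into at most $b^{sJ}$ classes. If $x$ and $t$ are in the same class, then $x-t=\xi+\zeta$, where

$$
\xi=\sum_{j\le J}b^{-j}\big(\beta^j(x)-\beta^j(t)\big)\in C^d,\qquad V\xi=0,\qquad|\zeta|_\infty\le b^{-J}. \tag{11}
$$

It follows that $q(h)=q(\zeta)$ and $\psi(h_i)\le4\zeta_i^2$. Hence (10) is at most $cb^{-2J}$ for a constant $c\ge1$. For the least $J$ with $cb^{-2J}\le\varepsilon$, the number of classes is $O(\varepsilon^{-s/2})$. $\square$

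We now show that no tame family can imitate these cuts.

**Theorem 3.2** (Lower bound for tame cuts). *For the matrix (5), there are constants $\kappa<\kappa'$ and $c>0$ with the following property. If the components of a cut $g$ have $p$ pieces with respect to $(\kappa,\kappa')$, then*

$$
\operatorname{vol}S(g,\varepsilon)\le c\,p\,(p\sqrt\varepsilon)^{d-r}. \tag{12}
$$

*Consequently, for every tame family $\mathcal G$ there is a $c_{\mathcal G}>0$ such that $N(\mathcal G,\varepsilon)\ge c_{\mathcal G}\,\varepsilon^{-(d-r)/2}$.*

**Proof.** For each set $I$ of $r$ indices there is a vector $u^I$, supported on $I$, with $Uu^I=0$ and $w^\top u^I=1$. Thus $q(u^I)=-1$. Put

$$
R=\max_I|u^I|,\qquad\omega=\frac1{4R^2},\qquad\kappa=\lambda+\omega,\qquad\kappa'=\lambda+2\omega.
$$

Let $\delta=\sqrt\varepsilon$ and $S=S(g,\varepsilon)$. We may assume that $p\delta\le1$, since (12) is trivial otherwise. With $f_i(\tau)=g_i(\tau)-\lambda\tau^2$, the slack of the cut is

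$$
F(x)=g(x)-v(x)=q(x)+\sum_if_i(x_i)\ge0.
$$

Call a piece on which $f_i$ is finite *stiff* if $f_i-\omega\tau^2$ is convex on its interior, and *soft* otherwise. On the interior of a soft piece, $f_i-2\omega\tau^2$ is concave.

For $x\in S$, divide the indices into three sets. The set $E$ contains those $i$ for which $x_i$ is within $2R\delta$ of an endpoint of a piece of $f_i$. Every other index belongs to $T$ if $x_i$ is in a soft piece, and to $W$ if it is in a stiff piece.

We claim that $|T|\le r-1$. Otherwise, take $I\subseteq T$ with $|I|=r$ and let $z=2\delta u^I$. The coordinates of $x\pm z$ that differ from those of $x$ remain in the interiors of their soft pieces. Hence

$$
-2\delta^2\le F(x+z)+F(x-z)-2F(x)\le2q(z)+4\omega|z|^2\le-4\delta^2,
$$

which is impossible.

There are at most $3^d$ triples $(E,T,W)$, so it suffices to bound the part of $S$ belonging to one of them. All sets involved are Borel. The coordinates in $E$ range over a set of measure $O((p\delta)^{|E|})$. If $W=\emptyset$, then $|E|>d-r$ and (12) follows.

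Suppose that $W\neq\emptyset$. Fix the coordinates in $E\cup T$, and fix a stiff piece for each coordinate in $W$. The latter can be done in at most $p^{|W|}$ ways. On the intersection of the resulting open box with a hyperplane $w^\top x=\text{constant}$, the function $F(x)-\omega|x_W|^2$ is convex, by (5). If $x$ and $x'$ are points of $S$ in this intersection, then

$$
0\le F\Big(\frac{x+x'}2\Big)\le\delta^2-\frac\omega4|x-x'|^2,
$$

so $|x-x'|\le4R\delta$.

All entries of $w$ are non-zero, so these are proper hyperplanes in $\mathbb R^W$. Integrating over them shows that $S$ meets the box in a set of $|W|$-dimensional volume $O(\delta^{|W|-1})$. The volume belonging to $(E,T,W)$ is therefore

$$
O\big((p\delta)^{|E|}p^{|W|}\delta^{|W|-1}\big)=O\big(p\,(p\delta)^{d-|T|-1}\big)=O\big(p\,(p\delta)^{d-r}\big).
$$

This proves (12). The last assertion follows because $\operatorname{vol}Q=1$. $\square$

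A Cantor cut is a more complicated object than a quadratic one, so one may suspect that the cost has merely been moved into the individual cuts. The next result accounts for their size.

**Theorem 3.3** (Pieces versus cuts). *For the matrix (5), there are $c_1,c_2>0$ such that, for all integers $1\le p\le\varepsilon^{-1/2}$,*

$$
c_1\,p^{-1}(p\sqrt\varepsilon)^{-(d-r)}\le N(\mathcal P_p,\varepsilon)\le c_2\,p^{s}(p\sqrt\varepsilon)^{-d}.
$$

**Proof.** The lower bound follows from (12).

For the upper bound, let $J=\lfloor\log_bp\rfloor$, and let $C_J\subseteq C$ consist of the sums whose digits vanish after position $J$. This set contains $0$ and has at most $(2n-1)^J\le p$ elements. Replace $\psi$ in (9) by $\operatorname{dist}(\cdot,C_J)^2$. By (6), the result is a rule with cuts in $\mathcal P_p$.

Partition $Q$ by the first $J$ labels. Refine this partition according to the position of the tail of the expansion, a point of $[0,b^{-J}]^d$, in a grid of mesh $c'\sqrt\varepsilon$. There are $O(p^s(p\sqrt\varepsilon)^{-d})$ classes. Within a class, (11) holds with $\xi\in C_J^d$ and $|\zeta|_\infty\le c'\sqrt\varepsilon$. For a sufficiently small constant $c'$ the slack is at most $\varepsilon$, and Lemma 2.1(b) applies. $\square$

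We record some consequences.

- For $d=r^2$ and $\eta=1$, Cantor cuts need $O(\varepsilon^{-\sqrt d})$ iterations. On the master set of Lemma 2.1(a), every tame family needs at least of order $\varepsilon^{-(d-\sqrt d)/2}$ cuts. A strict gap already occurs for $d=7$, $r=2$ and $\eta<1/2$.
- With $p=\lfloor\varepsilon^{-1/2}\rfloor$, the total number of quadratic pieces in all cuts together is $O(\varepsilon^{-(s+1)/2})$. Whenever $s+1<d-r$, the gain thus persists if every piece is counted.
- For $d=r^2$ and $p=\lfloor\varepsilon^{-a/2}\rfloor$ with $0\le a\le1$, both bounds in Theorem 3.3 have exponent $(1-a)d+O(\sqrt d)$.
- The regularity in Lemma 2.2(b) is essential. Equicontinuous second derivatives force the slow rate, whereas uniformly Lipschitz first derivatives allow the fast one.

To our knowledge, no separation of this kind was known. The number $N(\mathcal S,\varepsilon)$ is an approximate tropical tensor rank. Akian et al. (2026) observe that it is finite for continuous functions, and they compute approximations from quadratics with a common curvature. For such quadratics, Gaubert et al. (2011) prove lower bounds of order $\varepsilon^{-d/2}$. Dong (2016) uses varying diagonal perturbations to relax quadratic functions. Pirani (2026) shows that, among smooth difference-of-convex decompositions, a quadratic component attains the least effective curvature dimension, which governs his cutting-plane bound. Theorems 3.1 and 3.2 show that no such reduction to quadratics holds for separable cuts.

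Digit constructions have been used elsewhere for related purposes. Self-similar inputs can outperform linear schemes in interference channels (Wu et al., 2015), and that phenomenon suggested looking for one here. Di Marino et al. (2017) construct fractal optimal plans in multi-marginal transport. Their plans for the repulsive harmonic cost lie in a hyperplane that is itself the contact set of quadratic potentials, so the fractal does not enlarge the contact set.

## 4. Bounds for arbitrary separable cuts

In this section $A$ is an arbitrary symmetric matrix. For a partition $\pi$ of $\{1,\dots,d\}$, let $A_\pi$ be obtained from $A$ by replacing the diagonal blocks of $\pi$ with zeros. Define

$$
\sigma=\max_\pi\ \{\text{number of positive eigenvalues of }A_\pi\}.
$$

We shall bound $e(\mathcal S)$ from below and $e(\mathcal P_1)$ from above in terms of $\sigma$ alone.

The lower bound is an adaptation of the signature argument of Pass (2012) for multi-marginal transport, a quantitative version of which is due to Nenna and Pegon (2023). We include the short proof. The new part of this section is the converse that follows it.

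**Lemma 4.1** (Signature bound). *There is a $c>0$ such that $N(\mathcal S,\varepsilon)\ge c\,\varepsilon^{-\sigma/2}$.*

**Proof.** Assume $\sigma\ge1$, and let $\pi$ attain the maximum. Let $g$ be any cut and put $F=g-v$. Take $x,y\in S(g,\varepsilon)$ and let $h=x-y$. Exchanging the coordinates in a set $I$ between $x$ and $y$ gives two points $x',y'\in Q$. The separable terms cancel, so

$$
2h_I^\top A_{II^c}h_{I^c}=F(x)+F(y)-F(x')-F(y')\le2\varepsilon.
$$

Averaging over all unions $I$ of blocks of $\pi$ yields $h^\top A_\pi h\le4\varepsilon$. This inequality extends to the closure of $S(g,\varepsilon)$.

That closure therefore meets every translate of the positive eigenspace of $A_\pi$ in a set of diameter $O(\sqrt\varepsilon)$. By Fubini's theorem, its volume is $O(\varepsilon^{\sigma/2})$, uniformly in $g$. $\square$

For the converse we need the base packing theorem of Edmonds (1965). It states that a matroid on a finite set $D$, with rank function $\operatorname{rk}$, has $k$ disjoint bases if and only if

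$$
|D\setminus D'|\ge k\,(\operatorname{rk}D-\operatorname{rk}D')\qquad\forall D'\subseteq D. \tag{13}
$$

**Lemma 4.2** (Semidefinite completion). *There are an index set $E$ and a positive semidefinite matrix $B$, indexed by the complement of $E$, such that $B_{ij}=A_{ij}$ for $i\ne j$ and*

$$
2|E|+\operatorname{rank}B\le\tfrac14(\sigma+7)^2.
$$

**Proof.** *Step 1. A representation of low rank.* Let $\rho$ be the largest order of a non-singular submatrix $A_{IJ}$ with $I\cap J=\emptyset$. If $\rho=0$, then $A$ is diagonal and we take $E=\emptyset$ and $B=0$. Otherwise fix such $I$ and $J$, let $Y$ be the set of remaining indices, and put

$$
M=A_{YJ}A_{IJ}^{-1}A_{IY}.
$$

For distinct $i,j\in Y$, the submatrix of $A$ with rows $I\cup\{i\}$ and columns $J\cup\{j\}$ is singular. Hence $A_{ij}=M_{ij}$. In particular, $M$ is symmetric. Since its rank is at most $\rho$, there are vectors $u_i\in\mathbb R^\rho$ and a symmetric, possibly indefinite, bilinear form $\langle\cdot,\cdot\rangle$ such that

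$$
M_{ij}=\langle u_i,u_j\rangle\qquad\forall i,j\in Y.
$$

*Step 2. A bound on negative directions.* Let $Y_1,\dots,Y_k$ be any disjoint subsets of $Y$. For $h\in\mathbb R^Y$ supported on their union, put

$$
z_j=\sum_{i\in Y_j}h_iu_i,\qquad z=\sum_jz_j,\qquad\Phi(h)=\langle z,z\rangle+\sum_j\langle z_j,z_j\rangle.
$$

Take a partition $\pi$ whose blocks include $I$, $J$ and the non-empty $Y_j$. At $(h_I,h_J,h)$, the quadratic form of $A_\pi$ equals

$$
2h_I^\top A_{IJ}h_J+2h_I^\top A_{IY}h+2h^\top A_{YJ}h_J+\langle z,z\rangle-\sum_j\langle z_j,z_j\rangle.
$$

Substitute $\xi=h_I+A_{JI}^{-1}A_{JY}h$ and $\zeta=h_J+A_{IJ}^{-1}A_{IY}h$. Since $h^\top Mh=\langle z,z\rangle$, the form becomes

$$
2\xi^\top A_{IJ}\zeta-\Phi(h).
$$

Its first term has $\rho$ positive eigenvalues. It follows that $\rho\le\sigma$, and that

$$
\Phi\text{ is not negative definite on any subspace of dimension }\sigma-\rho+1. \tag{14}
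$$

From now on let $k=\sigma-\rho+2$, so that the dimension in (14) is $k-1$.

*Step 3. A subspace containing most of the vectors.* Among the subspaces $Z\subseteq\mathbb R^\rho$ for which there are $k$ disjoint sets $Y_1,\dots,Y_k\subseteq Y$, each indexing a basis of $Z$, choose one of largest dimension. The zero subspace is a candidate, so the choice is possible. Let $D_0=\{i\in Y\mid u_i\notin Z\}$. We claim that

$$
|D_0|\le k(\rho-\dim Z). \tag{15}
$$

For $D\subseteq D_0$, let $\operatorname{rk}D$ be the rank of the corresponding vectors modulo $Z$. If (15) fails, there is an inclusion-minimal non-empty $D\subseteq D_0$ with $|D|\ge k\operatorname{rk}D$. By minimality it satisfies (13). It therefore contains $k$ disjoint bases of a non-zero subspace of $\mathbb R^\rho/Z$. Adding these to $Y_1,\dots,Y_k$ contradicts the choice of $Z$.

*Step 4. The form is positive semidefinite on $Z$.* Suppose that $a\in Z$ has $\langle a,a\rangle<0$. Every $Y_j$ spans $a$, so we can arrange $z_j=t_ja$, with $h$ depending linearly and injectively on $t\in\mathbb R^k$. On the subspace $\sum_jt_j=0$ we obtain $\Phi=\langle a,a\rangle\sum_jt_j^2$, contrary to (14).

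By the Cauchy–Schwarz inequality, $Z_0=\{a\in Z\mid\langle a,a\rangle=0\}$ is then a subspace orthogonal to all of $Z$.

*Step 5. Few vectors interact with $Z_0$.* Let $T$ be the set of $i\in Y$ for which $u_i$ is not orthogonal to $Z_0$. By Step 4, $T\subseteq D_0$. We claim that $|T|\le k-1$.

Otherwise, choose distinct $i_1,\dots,i_k\in T$. A real vector space is not a finite union of proper subspaces, so some $a\in Z_0$ satisfies $\langle u_{i_j},a\rangle\ne0$ for all $j$. Put $f_j=u_{i_j}/\langle u_{i_j},a\rangle$.

Apply Step 2 to the disjoint sets $Y_j\cup\{i_j\}$. For any $\gamma$ we can arrange $z_j=t_j(f_j-\gamma a)$, again linearly and injectively in $t$. On $\sum_jt_j=0$,

$$
\Phi=\Big\langle\sum_jt_jf_j,\sum_jt_jf_j\Big\rangle+\sum_jt_j^2\big(\langle f_j,f_j\rangle-2\gamma\big).
$$

For large $\gamma$ this is negative definite, contrary to (14).

*Step 6. The completion.* Let $E=I\cup J\cup T$ and $R=D_0\setminus T$. Let $B$ be the restriction of $M$ to $Y\setminus T$, with a constant $\mu$ added to the diagonal entries indexed by $R$. For $h\in\mathbb R^{Y\setminus T}$, write

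$$
z=\sum_{i\in Y\setminus D_0}h_iu_i\in Z,\qquad z'=\sum_{i\in R}h_iu_i.
$$

Then

$$
h^\top Bh=\langle z,z\rangle+2\langle z,z'\rangle+\langle z',z'\rangle+\mu|h_R|^2.
$$

For $i\in R$, the functional $\langle u_i,\cdot\rangle$ vanishes on $Z_0$, and $\langle\cdot,\cdot\rangle$ is an inner product on $Z/Z_0$. Hence $|\langle z,z'\rangle|\le c\,\langle z,z\rangle^{1/2}|h_R|$ for some $c$. So $B$ is positive semidefinite for large $\mu$.

The form depends only on $(z,h_R)$, so $\operatorname{rank}B\le\dim Z+|R|$. By (15) and Step 5,

$$
\begin{aligned}
2|E|+\operatorname{rank}B&\le4\rho+|T|+|D_0|+\dim Z\le4\rho+(k-1)+k\rho\\
&=\rho(\sigma+5-\rho)+\sigma+1\le\tfrac14(\sigma+5)^2+\sigma+1\le\tfrac14(\sigma+7)^2.\qquad\square
\end{aligned}
$$

**Theorem 4.1** (Convergence with quadratic cuts). *Let $A$ be symmetric, and let $\ell=\min\{d-1,\frac14(\sigma+7)^2\}$. Then $N(\mathcal P_1,\varepsilon)=O(\varepsilon^{-\ell/2})$. For each $\varepsilon$ there is a rule with cuts in $\mathcal P_1$ whose runs reach $\mathrm{UB}-\mathrm{LB}\le\varepsilon$ in $O(\varepsilon^{-\ell/2})$ iterations, for every master set.*

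**Proof.** Take $E$ and $B$ from Lemma 4.2, or take $E=\emptyset$ and let $B$ be $A$ with its least eigenvalue subtracted from the diagonal. One of these choices satisfies $2|E|+\operatorname{rank}B\le\ell$.

Let $\nu$ be the spectral norm of the off-diagonal part of $A$, and put $\mu=\nu^2+\nu$. Let $\hat A$ agree with $A$ off the diagonal, with diagonal entries $B_{ii}+\varepsilon$ outside $E$ and $\mu/\varepsilon$ on $E$. Write $h=(h',h'')$, where $h''$ is indexed by $E$. Then

$$
\Big|\,h^\top\hat Ah-h'^\top Bh'-\varepsilon|h'|^2-\frac\mu\varepsilon|h''|^2\Big|
\le2\nu|h'||h''|+\nu|h''|^2
\le\varepsilon|h'|^2+\frac\mu\varepsilon|h''|^2.
$$

Consequently,

$$
0\le h^\top\hat Ah\le|B^{1/2}h'|^2+2\varepsilon|h'|^2+\frac{2\mu}\varepsilon|h''|^2. \tag{16}
$$

Since $\hat A-A$ is diagonal, the functions

$$
g^t(x)=v(x)+(x-t)^\top\hat A(x-t)
$$

are separable and quadratic. By (16), they form a rule.

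Classify $x\in Q$ by the position of $B^{1/2}x'$ in a grid of mesh $\sqrt\varepsilon$ in the range of $B$, and by the position of $x''$ in a grid of mesh $\varepsilon$. There are $O(\varepsilon^{-|E|-(\operatorname{rank}B)/2})$ classes. Within each class the slack is $O(\varepsilon)$, by (16). Rescale $\varepsilon$ by a constant and apply Lemma 2.1(b). $\square$

## 5. The gap between tame and arbitrary cuts

The results of Sections 3 and 4 determine the largest possible gap up to terms of lower order.

**Theorem 5.1** (Sharp quadratic gap).

(a) *For every dimension $d$ and every symmetric $A$,*

$$
e(\mathcal S)\le e(\mathcal P_1)\le\tfrac14\big(e(\mathcal S)+7\big)^2.
$$

*More precisely, $e(\mathcal S)\le s$ implies $N(\mathcal P_1,\varepsilon)=O(\varepsilon^{-(s+7)^2/8})$.*

(b) *For every real $s>4$ there is a positive definite integer matrix $A$ such that $N(\mathcal S,\varepsilon)=O(\varepsilon^{-s/2})$, while every tame family $\mathcal G$, and in particular $\mathcal P_1$, satisfies*

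$$
e(\mathcal G)\ge\tfrac14s(s-2).
$$

**Proof.** (a) The first inequality holds because $\mathcal P_1\subseteq\mathcal S$. Lemma 4.1 gives $\sigma\le e(\mathcal S)$, and Theorem 4.1 gives the rest.

(b) Let $k$ be the largest integer less than $s$. In Section 3, take

$$
r=\lceil k/2\rceil,\qquad d=r(k-r+1),\qquad\eta=s-k.
$$

Then (3) holds, and

$$
d-r=\lfloor k^2/4\rfloor\ge\tfrac14(k^2-1)\ge\tfrac14s(s-2).
$$

Now apply Theorems 3.1 and 3.2. $\square$

The scope of these results deserves some comment.

- For some matrices nothing is gained by leaving the quadratic cuts. If all off-diagonal entries of $A$ equal $-1$, the partition into singletons gives $\sigma\ge d-1$. Lemma 4.1 and Theorem 4.1 then show that both $N(\mathcal S,\varepsilon)$ and $N(\mathcal P_1,\varepsilon)$ are of exact order $\varepsilon^{-(d-1)/2}$.
- For generic $A$, Step 2 of Lemma 4.2 gives $\sigma\ge\rho=\lfloor d/2\rfloor$, so the two exponents differ by at most a factor of two. A large gap requires off-diagonal blocks of low rank.
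- The matrices (5) are badly conditioned, and the constants in Theorem 3.1 are large. Our statements are asymptotic in $\varepsilon$ for a fixed subprogram, and we claim no gain in running time.

In summary, separability loses nothing in strong duality, but it can raise the number of cuts from one (the value function itself) to order $\varepsilon^{-(d-1)/2}$. Among separable dual solutions, finite parametrization does not determine the rate. For quadratic value functions, giving up tameness can reduce the exponent to about twice its square root, and no further.
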